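\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cH}{\mathcal{H}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A hierarchy of learning transitions in the Random-Features Hopfield Model at polynomial scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In the Random-Features Hopfield Model, a Hebbian network of $N$ neurons is trained on $P$ non-linear superpositions of $D$ hidden binary features, and the features become attractors at a learning transition. We ask whether this transition is the last one, and prove that it is not when $N$ and $P$ grow as higher powers of $D$. Take the sign non-linearity and start the parallel zero-temperature dynamics from the entrywise product of three features, a state asymptotically orthogonal to all the features. It is retained if $2\pi D^3\ln D/P+4D^5\ln D/N$ tends to a limit below $1$. It is permanently lost after two steps if the limit is finite and above $1$. More generally, we determine which odd Boolean functions of a fixed number of features are fixed points at large polynomial sizes. For each of them that is not an ordinary mixture we find the exact transition line, including its dependence on random corruption of the initial state. The results hold for bounded odd non-linearities with non-zero odd Hermite coefficients.
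\end{abstract}

\maketitle

A Hopfield network \cite{hopfield} has more attractors than the patterns written into its couplings. In the standard Hopfield model (SHM) at low load, the best known additional ones are the mixtures, obtained by taking the sign of a linear combination of a few patterns. Symmetric mixtures of an odd number of patterns are stable at low temperature, while the even ones are not \cite{ags}. Rigorous results are available for the retrieval of the patterns \cite{mceliece,newman,komlos} and for a large family of mixtures \cite{gayrard}.

Structured data change this picture. Negri, Lauditi, Perugini, Lucibello and Malatesta \cite{negri} introduced the Random-Features Hopfield Model (RFHM), whose patterns lie on a hidden manifold \cite{goldt} generated by $D$ features. For $P$ and $D$ proportional to $N$, their replica calculation shows a learning transition beyond which the features are attractors. They also observe that for $P\to\infty$ the couplings reduce, to first order, to those of a SHM that stores the features. Accordingly, Kalaj et al.\ \cite{kalaj} found by replicas and simulations that odd mixtures of features become attractors too. All these learned states have a counterpart in the SHM.

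In this work we ask whether the network can learn from the examples something that it would not contain had it been given the features directly. It can. When the features are few, the RFHM goes through a hierarchy of further transitions, at which products of features, even mixtures and other Boolean combinations become attractors. We locate these transitions exactly, with proofs on both sides, for $N$ and $P$ polynomial in $D$. They require $N$ at least of order $D^5\ln D$, so they do not conflict with the phase diagram of Ref.~\cite{negri}.

The closest earlier work is the theory of non-linear synapses of van Hemmen, K\"uhn and collaborators \cite{vanhemmen}. For a fixed number of patterns and $N\to\infty$, they showed that products of patterns diagonalize the synaptic kernel and give rise to additional states. We use the same diagonalization, which already yields product fixed points of the RFHM at $N=P=\infty$ and fixed $D$. Our concern is how many examples and neurons these states need, and how they are destroyed. The Boolean functions that we encounter were studied by Weinberger and Shayevitz \cite{ws} in a prediction problem. A hierarchy indexed by the polynomial degree is also familiar from kernel regression \cite{ghorbani}.

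\paragraph*{Model definition.}
The features $f_{ki}=\pm1$ are independent and uniform, and the coefficients $c_{\nu k}$ are independent standard Gaussians. Patterns and couplings are
\begin{equation}
\xi_{\nu i}=\sigma\Big(\frac{1}{\sqrt D}\sum_{k=1}^D c_{\nu k}f_{ki}\Big),\quad
J_{ij}=\frac1N\sum_{\nu=1}^P\xi_{\nu i}\xi_{\nu j}.
\end{equation}
The energy is $\cH(s)=-\frac12\sum_{i\ne j}J_{ij}s_is_j$. All spins are updated in parallel,
\begin{equation}
s_i^{t+1}=\sign\Big(\sum_{j\neq i}J_{ij}s_j^t\Big),
\label{eq:update}
\end{equation}
with ties broken arbitrarily. The feature magnetizations $\mu_k(s)=\frac1N\sum_if_{ki}s_i$ form a vector $\mu(s)$ with Euclidean norm $|\mu(s)|$. We write $\dist(s,s')$ for the fraction of sites where two configurations differ.

The function $\sigma$ is bounded, measurable and odd. For a standard Gaussian $Z$ and the monic Hermite polynomials $\mathrm{He}_n$, set
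\begin{equation}
\zeta_n=\E\,\sigma(Z)\mathrm{He}_n(Z),\quad \kappa_1=\zeta_1,\quad\kappa_2=\E\,\sigma(Z)^2 .
\end{equation}
We assume $\zeta_n\ne0$ for odd $n$. This holds for $\sigma=\sign$, where $\kappa_2=1$ and $\zeta_n^2=\frac2\pi[(n-2)!!]^2$.

Throughout, $D\to\infty$ with $N,P\le D^A$ for an arbitrary fixed $A$. ``With high probability'' (w.h.p.) means with probability tending to one.

\paragraph*{Composite states.}
Fix $r$ and an odd function $g:\{\pm1\}^r\to\{\pm1\}$. The corresponding \emph{composite state} $\bg$ has spins
\begin{equation}
g_i=g(f_{1i},\dots,f_{ri}).
\end{equation}
To test whether it is an attractor, we fix an initial overlap $m\in(0,1]$ and obtain $s^0$ from $\bg$ by flipping each spin independently with probability $(1-m)/2$.

Expand $g(y)=\sum_T\hat g_Ty_T$, where $T\subseteq\{1,\dots,r\}$ and $y_T=\prod_{k\in T}y_k$. The part of degree $n$ and its weight are
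\begin{equation}
g^{=n}(y)=\sum_{|T|=n}\hat g_Ty_T,\qquad W_n=\sum_{|T|=n}\hat g_T^2 .
\end{equation}
Only odd $n$ occur. Let $n(y)$ be the smallest $n$ such that $g^{=n}(y)\ne0$, and put
\begin{equation}
\tilde g(y)=\sign g^{=n(y)}(y).
\end{equation}
We call $\ell=\min_yn(y)$ the \emph{order} of $g$ and $d=\max_yn(y)$ its \emph{depth}. We say that $g$ is \emph{self-predicting} if $\tilde g=g$. Equivalently, $g=\sign\sum_n\tau^ng^{=n}$ for all small $\tau>0$, which is the low-correlation self-predicting property of Ref.~\cite{ws}.

\begin{theorem}\label{thm:class}
Let $g$ be odd and $\bar d=\max(d,3)$. Suppose that $N/(D^{2\bar d-1}\ln D)\to\infty$ and $P/(D^{2\bar d-\ell}\ln D)\to\infty$. Then w.h.p.\ $s^1_i=\tilde g(f_{1i},\dots,f_{ri})$ for every $i$. In particular, w.h.p.\ $\bg$ is a fixed point if and only if $g$ is self-predicting, and in that case it is recovered from $s^0$ in one step.
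\end{theorem}

The self-predicting functions of depth one satisfy $g=\sign g^{=1}$ without ties. They are the features and their ordinary mixtures. Those of depth $d\ge3$ are due to the non-linearity: at the sizes considered here, w.h.p.\ they are not fixed points of the SHM that stores the features (Appendix~\ref{app:shm}).

The simplest examples are the products $y_1\cdots y_r$ with $r\ge3$ odd, for which $\ell=d=r$ and $|\mu(\bg)|\to0$. Another is
\begin{equation}
g_{\rm even}(y)=\frac{y_1+y_2}{2}+\frac{1-y_1y_2}{2}\,y_3y_4y_5 .
\label{eq:even}
\end{equation}
Its feature magnetizations tend to $(\frac12,\frac12,0,\dots,0)$. It is a symmetric mixture of two features, stabilized by a product on the sites where the two disagree.

\paragraph*{Retrieval threshold.}
Let $\Omega=\{y:n(y)=d\}$, $\omega=2^{-r}|\Omega|$ and $\Delta=\min_{y\in\Omega}|g^{=d}(y)|$. Define
\begin{align}
P_g&=\frac{2(d-1)\,\kappa_2\,\zeta_\ell^2\,W_\ell}{\Delta^2\zeta_d^4}\,D^{2d-\ell}\ln D,\\
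N_g&=\frac{2(d-1)\,\kappa_1^4}{\Delta^2\zeta_d^4}\,D^{2d-1}\ln D,
\end{align}
and the control parameter
\begin{equation}
\theta=\frac{P_g}{P}+\frac{N_g}{m^2N}.
\end{equation}
Our main result is that the transition occurs at $\theta=1$.

\begin{theorem}\label{thm:main}
Let $g$ be odd and self-predicting, of depth $d\ge3$.

(i) If $\limsup\theta<1$, then w.h.p.
\begin{equation}
\dist(s^t,\bg)\le D^{1-d}\quad\text{for all }t\ge1,
\end{equation}
and $\cH$ has a local minimum within this distance of $\bg$.

(ii) If $\theta\to\theta_*\in(1,\infty)$, then w.h.p.\ $\dist(s^1,\bg)=o(1)$ and $|\mu(\bg)|^2=W_1+o(1)$, but
\begin{equation}
\inf_{t\ge2}|\mu(s^t)|^2\ge W_1+\frac{\omega^2}{2}-o(1).
\label{eq:lost}
\end{equation}
Moreover, $\inf_{t\ge2}\dist(s^t,\bg)$ is w.h.p.\ larger than a positive constant that depends only on $g$.
\end{theorem}

For a product, $W_1=0$ and $\omega=1$. As $\theta$ crosses $1$, the total weight $|\mu|^2$ on the features jumps from $0$ to at least $1/2$. Table~\ref{tab} lists some thresholds.

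\begin{table}
\caption{\label{tab}Thresholds for $\sigma=\sign$. In the second row $r\ge3$ is odd.}
\begin{ruledtabular}
\begin{tabular}{lcc}
$g$ & $P_g/\ln D$ & $N_g/\ln D$\\ \hline
$y_1y_2y_3$ & $2\pi D^3$ & $4D^5$\\
$y_1\cdots y_r$ & $\frac{\pi(r-1)}{[(r-2)!!]^2}D^r$ & $\frac{2(r-1)}{[(r-2)!!]^4}D^{2r-1}$\\
$y_1y_2\sign(y_3+y_4+y_5)$ & $6\pi D^3$ & $16D^5$\\
$g_{\rm even}$, eq.~\eqref{eq:even} & $4\pi D^5$ & $16D^5$
\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Avalanche mechanism.}
We outline the argument here and give the complete proofs in the Appendices. On the least stable sites, the local field divided by $P$ consists of a signal $S$ and of a noise with Gaussian tails and variance $\Sigma^2$, where
\begin{equation}
S=\frac{m\Delta\zeta_d^2}{D^{d}},\qquad
\Sigma^2=\frac{\kappa_1^4}{DN}+\frac{m^2\kappa_2\zeta_\ell^2W_\ell}{D^{\ell}P}.
\label{eq:SN}
\end{equation}
In these terms
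\begin{equation}
\theta=2(d-1)\frac{\Sigma^2}{S^2}\ln D ,
\label{eq:theta}
\end{equation}
so the first update leaves a fraction $b\approx D^{-(d-1)/\theta}$ of wrong spins. This fraction vanishes on both sides of the transition. On both sides, close to $\theta=1$, the number of wrong spins diverges. The threshold is therefore neither the point where the signal-to-noise ratio is of order one nor the point where the first error appears.

It is set by the feedback of the errors. The couplings amplify the directions of the features $D^{d-1}$ times more strongly than the signal. A set of errors of density $b$ creates a field of typical size at most $b/D$, up to logarithms, and this is harmless as long as $b\ll D^{1-d}$. Conversely, a positive share of the noise is a linear combination of features, and the wrong spins are aligned with it. They act coherently and do create a field of size $b/D$. If $b\gg D^{1-d}$, that field overwhelms the signal at the second update. A Lyapunov function then prevents any return.

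\paragraph*{Hierarchy of learning transitions.}
Take a network with $N\geq D^{2r}$ and increase the size of the dataset. Products of three features become attractors at $P\asymp D^3\ln D$, products of five at $P\asymp D^5\ln D$, and so on up to degree $r$. By permutation symmetry and Markov's inequality, each part of Theorem~\ref{thm:main} holds simultaneously for all but a vanishing fraction of the choices of features. The transition of degree $n$ thus involves $(1-o(1))\binom Dn$ states.

In the proportional regime, the noise in the replica calculation depends on the higher Hermite coefficients only through the sum $\kappa_*^2=\kappa_2-\kappa_1^2$ \cite{negri}. At polynomial scaling each of them supports its own family of attractors. A pairwise Hebbian network then binds its features together by multiplication, although it has been shown neither the features nor their products.

Like Ref.~\cite{negri}, we have studied the dynamics started from a state correlated with the target. We make no claim about random initial states, about positive temperature, or about the cases $\theta\to1$ and $\theta\to\infty$. It would be interesting to know how far the number of neurons can be reduced by choosing $\kappa_1=0$, which weakens the modes that drive the avalanche.

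\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{ags} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Phys. Rev. A \textbf{32}, 1007 (1985).
\bibitem{mceliece} R. J. McEliece, E. C. Posner, E. R. Rodemich, and S. S. Venkatesh, IEEE Trans. Inf. Theory \textbf{33}, 461 (1987).
\bibitem{newman} C. M. Newman, Neural Networks \textbf{1}, 223 (1988).
\bibitem{komlos} J. Koml\'os and R. Paturi, Neural Networks \textbf{1}, 239 (1988).
\bibitem{gayrard} V. Gayrard, \emph{Mixed memories in Hopfield networks}, arXiv:2504.04879.
\bibitem{negri} M. Negri, C. Lauditi, G. Perugini, C. Lucibello, and E. M. Malatesta, \emph{Storage and learning phase transitions in the Random-Features Hopfield Model}, arXiv:2303.16880.
\bibitem{goldt} S. Goldt, M. M\'ezard, F. Krzakala, and L. Zdeborov\'a, Phys. Rev. X \textbf{10}, 041044 (2020).
\bibitem{kalaj} S. Kalaj, C. Lauditi, G. Perugini, C. Lucibello, E. M. Malatesta, and M. Negri, \emph{Random Features Hopfield Networks generalize retrieval to previously unseen examples}, arXiv:2407.05658.
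\bibitem{vanhemmen} J. L. van Hemmen and R. K\"uhn, Phys. Rev. Lett. \textbf{57}, 913 (1986); J. L. van Hemmen, D. Grensing, A. Huber, and R. K\"uhn, J. Stat. Phys. \textbf{50}, 231 and 259 (1988).
\bibitem{ws} N. Weinberger and O. Shayevitz, \emph{Self-predicting Boolean functions}, arXiv:1801.04103.
\bibitem{ghorbani} B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, Ann. Statist. \textbf{49}, 1029 (2021).
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities} (Oxford University Press, 2013).
\bibitem{szarek} S. J. Szarek, Studia Math. \textbf{58}, 197 (1976).
\bibitem{goles} E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, Discrete Appl. Math. \textbf{12}, 261 (1985).
\end{thebibliography}

\appendix
\onecolumngrid

\section{Structure of the couplings}

\subsection{Notation and standing assumptions}

Put $L=\ln D$ and $D'=D-r$. We attach to site $i$ the vector $x_i=(f_{1i},\dots,f_{Di})=(y_i,z_i)$, with $y_i\in\{\pm1\}^r$ and $z_i\in\{\pm1\}^{D'}$. In the same way we split $c_\nu=(a_\nu,c'_\nu)$ and $\mu=(\mu^y,\mu^z)$. The sites fall into classes $I_y=\{i:y_i=y\}$, and $\bg$ is constant on each class. For $v,v'\in\mathbb R^N$ let
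\begin{equation}
\langle v,v'\rangle=\frac1N\sum_iv_iv_i',\qquad
\mu(v)=\frac1N\sum_iv_ix_i,\qquad
h_i(v)=\frac1P\sum_{j\ne i}J_{ij}v_j .
\end{equation}
The map $h$ is linear and symmetric, and $\cH(s)=-\frac{NP}2\langle s,h(s)\rangle$.

The letter $C$ denotes constants independent of $D$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the sites, vectors and times involved. In the lemmas we only use that $d\ge\max(\ell,3)$ and
\begin{equation}
C^{-1}D^{2d-1}L\le N\le D^A,\qquad C^{-1}D^{2d-\ell}L\le P\le D^A .
\label{eq:standing}
\end{equation}
This holds in Theorem~\ref{thm:main}, because $\theta$ is bounded. It holds in Theorem~\ref{thm:class} with $\bar d$ in place of $d$. For large $D$ it implies
\[
N\ge D^5,\qquad P\ge D^3,\qquad L/N=o(D^{-d}),\qquad \Sigma\sqrt L=O(D^{-d}).
\]

We use the standard inequalities of Hoeffding and Bernstein and the symmetrization and contraction principles \cite{blm}. Bernstein's inequality is needed in the following form. An average of $n$ i.i.d.\ variables bounded by $F_0$, with variance at most $V$, is within $C(\sqrt{VL/n}+F_0L/n)$ of its mean with probability at least $1-D^{-A-1}$. This allows a union bound over the sites. We also use the sharp Khintchine inequality \cite{szarek}: $\E|u\cdot z|\ge|u|/\sqrt2$ for a vector $z$ of independent uniform signs.

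\subsection{Spectrum of the averaged couplings}

Write $\xi_c(x)=\sigma(c\cdot x/\sqrt D)$. For standard Gaussians $Z,Z'$ with correlation $\tau$, the Hermite expansion gives
\begin{equation}
K(\tau):=\E\,\sigma(Z)\sigma(Z')=\sum_{j\ \rm odd}\frac{\zeta_j^2}{j!}\tau^j .
\end{equation}
Thus $\E_c\,\xi_c(x)\xi_c(x')=K(x\cdot x'/D)$. The coefficients are non-negative and sum to $\kappa_2$. Hence $K$ is continuous on $[-1,1]$, and
\begin{equation}
|K(\tau)|\le\kappa_2|\tau|,\qquad|K(\tau)-\kappa_1^2\tau|\le\kappa_2|\tau|^3 .
\label{eq:K}
\end{equation}

\begin{lemma}\label{lem:spec}
Let $|T|=n$ be fixed and odd, and let $x'$ be uniform on $\{\pm1\}^D$. Then $\E_{x'}[K(x\cdot x'/D)\,x'_T]=\lambda_nx_T$, where $\lambda_n=\zeta_n^2D^{-n}+O(D^{-n-1})$.
\end{lemma}

\begin{proof}
The substitution $x'_k\to x_kx_k'$ gives the identity with $\lambda_n=\E[K(\tau)x'_T]$ and $\tau=\frac1D\sum_kx'_k$. The quantity $D^j\E[\tau^jx'_T]$ counts the words of length $j$ in $D$ letters in which exactly the letters of $T$ occur an odd number of times. There are none for $j<n$, and there are $n!$ for $j=n$. For fixed $j>n$ there are $O(D^{(j-n)/2})$, since at most $(j-n)/2$ other letters appear. The terms with $n+2\le j\le2n+1$ therefore contribute $O(D^{-n-1})$. The rest of the series contributes at most $\kappa_2\E|\tau|^{2n+3}=O(D^{-n-3/2})$.
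\end{proof}

The mean field of the composite state is therefore
\begin{equation}
\Lambda(y):=\sum_n\lambda_ng^{=n}(y)=(1+o(1))\,\zeta_{n(y)}^2\,D^{-n(y)}\,g^{=n(y)}(y).
\label{eq:Lambda}
\end{equation}

\subsection{Estimates valid for all configurations}

\begin{lemma}\label{lem:geo}
W.h.p.\ the following statements hold simultaneously.
\begin{enumerate}
\item[(a)] If $v\in[-2,2]^N$ has at most $bN$ non-zero entries, then for all $i$
\[
\Big|h_i(v)-\frac{\kappa_1^2}{D}\mu(v)\cdot x_i\Big|\le2bD^{-5/4}+\frac CN .
\]
\item[(b)] If $v\in\{0,\pm1\}^N$ has at most $bN$ non-zero entries and $bN\ge D$, then $|\mu(v)|\le Cb\sqrt L$.
\item[(c)] For all $u\in\mathbb R^D$, $\frac1N\sum_i(u\cdot x_i)^2\le(1+o(1))|u|^2$. For all $v\in\mathbb R^N$, $|\mu(v)|^2\le(1+o(1))\langle v,v\rangle$.
\item[(d)] For all $y$ we have $|I_y|=(2^{-r}+o(1))N$, and for all $u\in\mathbb R^{D'}$
\[
\frac1N\sum_{i\in I_y}u\cdot z_i=o(|u|),\qquad
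\frac1N\sum_{i\in I_y}|u\cdot z_i|\ge\Big(\frac{2^{-r}}{\sqrt2}-o(1)\Big)|u| .
\]
In particular $|\mu(\bg)|^2=W_1+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Hoeffding's inequality, w.h.p.\ all pairs $i\ne j$ satisfy $|x_i\cdot x_j|\le L\sqrt D$ and $|\frac1P\sum_\nu\xi_{\nu i}\xi_{\nu j}-K(x_i\cdot x_j/D)|\le L/\sqrt P$. Together with \eqref{eq:K} and $P\ge D^3$, this gives
\[
\Big|\frac1P\sum_\nu\xi_{\nu i}\xi_{\nu j}-\frac{\kappa_1^2}{D}x_i\cdot x_j\Big|\le D^{-5/4}.
\]
Multiply by $v_j/N$ and sum over $j\ne i$. The missing term $j=i$ accounts for $C/N$.

(b) Fix an integer $n\ge D$. There are at most $(2N+1)^n$ vectors $v$ with at most $n$ non-zero entries, and the unit sphere has a $\frac12$-net of size at most $5^D$. For each such $v$ and each $u$ in the net, Hoeffding's inequality gives $\mathbb P(\sum_iv_i\,u\cdot x_i>Cn\sqrt L)\le e^{-C^2nL/2}$. For large $C$ the union of these events has probability at most $D^{-n}$. Sum over $n\ge D$, and recall that the norm of a vector is at most twice its largest scalar product with the net.

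(c) The squared Frobenius norm of $\frac1N\sum_ix_ix_i^\top-\mathbb I$ has mean at most $D^2/N\to0$. This gives the first bound, and the second follows by duality.

(d) The class sizes follow from the law of large numbers. Put $\tilde z_i=z_i\mathbf 1_{y_i=y}$. Then $\E|\frac1N\sum_i\tilde z_i|^2\le D/N$. By symmetrization and contraction,
\[
\E\sup_{|u|\le1}\Big|\frac1N\sum_i|u\cdot\tilde z_i|-2^{-r}\E|u\cdot z|\Big|\le4\sqrt{D/N}.
\]
Markov's and Khintchine's inequalities conclude the proof.
\end{proof}

\section{Distribution of the local fields}

Let $\gamma=\zeta_\ell D^{-\ell/2}$. For $c=(a,c')$, let $w(c)=g^{=\ell}(a)$ be the multilinear polynomial $g^{=\ell}$ evaluated at the Gaussian vector $a$. It is centered and has variance $W_\ell$. Write $w_\nu=w(c_\nu)$ and $\xi'_c(x)=\sigma(c'\cdot z/\sqrt{D'})$. We define the noise at site $i$ as
\begin{equation}
X_i=\frac{\kappa_1^2}{DN}\sum_{j\ne i}s_j^0\,z_j\cdot z_i+\frac{m\gamma}{P}\sum_\nu w_\nu\,\xi'_{c_\nu}(x_i).
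\label{eq:X}
\end{equation}

\subsection{Separating signal and noise}

\begin{lemma}\label{lem:field}
W.h.p., $h_i(s^0)=m\Lambda(y_i)+X_i+o(D^{-d})$ for all $i$.
\end{lemma}

\begin{proof}
Introduce the pattern magnetization $M(c)=\frac1N\sum_js_j^0\,\xi_c(x_j)$. Then
\begin{equation}
h_i(s^0)=\frac1P\sum_\nu M(c_\nu)\,\xi_{c_\nu}(x_i)+O(1/N).
\label{eq:hM}
\end{equation}
Given the features and $s^0$, the terms of this sum are i.i.d., with mean $\bar h_i=\frac1N\sum_jK(x_i\cdot x_j/D)s_j^0$.

\emph{Average over the features.} Given $x_i$, the variables
\[
\big[K(x_i\cdot x_j/D)-\kappa_1^2\,z_i\cdot z_j/D\big]s_j^0,\qquad j\ne i,
\]
are i.i.d.\ and bounded. Their mean is $m\Lambda(y_i)$, by Lemma~\ref{lem:spec} and because $z_j$ is independent of $s^0_j$. Their second moment is $O(D^{-2})$ by \eqref{eq:K}. Since $\sqrt{L/(D^2N)}=O(D^{-d-1/2})$, Bernstein's inequality gives, w.h.p.\ for all $i$,
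\begin{equation}
\bar h_i=m\Lambda(y_i)+\frac{\kappa_1^2}{DN}\sum_{j\ne i}s_j^0\,z_j\cdot z_i+o(D^{-d}).
\label{eq:hbar}
\end{equation}

\emph{The pattern magnetizations.} Let $M_0(c)=\E_x[g(y)\xi_c(x)]$. By Lemma~\ref{lem:spec},
\[
\E_cM_0^2=\sum_n\lambda_nW_n=\gamma^2W_\ell+O(D^{-\ell-1}).
\]
For $\phi\in\mathbb R^D$ we have $\E_c[e^{\phi\cdot c-|\phi|^2/2}\xi_c(x)]=\sum_n\zeta_n(\phi\cdot x/\sqrt D)^n/n!$. Comparing the coefficients of $\phi_T$ gives $\E_c[c_T\,\xi_c(x)]=\gamma x_T$ for $|T|=\ell$. It follows that $\E_c[M_0w]=\gamma W_\ell$, and hence
\[
\E_c(M_0-\gamma w)^2=\E_cM_0^2-\gamma^2W_\ell=O(D^{-\ell-1}).
\]
For fixed $c$, $M(c)$ is an average of $N$ bounded i.i.d.\ variables with mean $mM_0(c)$, so its variance is $O(1/N)=O(D^{-\ell-1})$. By Markov's inequality, w.h.p.\ the features and $s^0$ are such that
\begin{equation}
M=m\gamma w+R,\qquad \E_cR^2\le D^{-\ell-1/2}.
\label{eq:R}
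\end{equation}
We fix such a realization.

\emph{Average over the coefficients.} Put
\[
Y_i(c)=M(c)\xi_c(x_i)-m\gamma w(c)\xi'_c(x_i)=R(c)\xi_c(x_i)+m\gamma w(c)\big[\xi_c(x_i)-\xi'_c(x_i)\big].
\]
Since $w$ and $\xi'_c(x_i)$ are independent and centered, $\E_cY_i=\bar h_i$. Moreover,
\[
\E_c[\xi_c(x_i)-\xi'_c(x_i)]^2=2K(1)-2K(\sqrt{D'/D})\to0 .
\]
As $\sigma$ is bounded and $\E w^4<\infty$, the Cauchy--Schwarz inequality and \eqref{eq:R} give $\E_cY_i^2=o(D^{-\ell})$.

All the $|Y_i|$ are bounded by $F=\|\sigma\|_\infty(|R|+2|\gamma w|)$. We truncate at
\[
F_0=PD^{-d}/L^2\ge C^{-1}D^{d-\ell}/L .
\]
Distinguishing which of the two terms of $F$ is larger, and using $F_0/|\gamma|\ge D$, we get
\[
\E_c[F^2\mathbf 1_{F>F_0}]\le C\,\E_cR^2+C\gamma^2\,\E[w^2\mathbf 1_{|w|>D/C}]\le CD^{-\ell-1/2}.
\]
The probability that $F(c_\nu)>F_0$ for some $\nu$ is thus at most $CPD^{-\ell-1/2}/F_0^2\le CL^3D^{-1/2}\to0$. Replacing $Y_i$ by $Y_i\mathbf 1_{F\le F_0}$ changes its mean by at most $CD^{-\ell-1/2}/F_0=o(D^{-d})$. Bernstein's inequality for the truncated variables now gives, w.h.p.\ for all $i$,
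\[
\Big|\frac1P\sum_\nu Y_i(c_\nu)-\bar h_i\Big|\le o\Big(\sqrt{D^{-\ell}L/P}\Big)+\frac{CF_0L}{P}+o(D^{-d})=o(D^{-d}).
\]
Combining this with \eqref{eq:hM} and \eqref{eq:hbar} proves the lemma.
\end{proof}

\subsection{Tails of the noise}

We split the noise into a linear combination of features and a remainder. With $\psi(t)=\sigma(t)-\kappa_1t$,
\begin{equation}
X_i=u\cdot z_i+X_i^\perp+O(1/N),
\label{eq:split}
\end{equation}
where from now on
\[
u=\frac{\kappa_1^2}{DN}\sum_js_j^0z_j+\frac{m\gamma\kappa_1}{P\sqrt{D'}}\sum_\nu w_\nu c'_\nu,\qquad
X_i^\perp=\frac{m\gamma}{P}\sum_\nu w_\nu\,\psi\Big(\frac{c'_\nu\cdot z_i}{\sqrt{D'}}\Big).
\]
Define $\rho>0$ by $\rho^2=\E\psi(Z)^2/\kappa_2=1-\kappa_1^2/\kappa_2$. Since $\kappa_1\neq0$, we have $\rho<1$.

\begin{lemma}\label{lem:tail}
Fix $0<q<q'$. W.h.p.\ the following statements hold.
\begin{enumerate}
\item[(a)] At most $NLD^{-q}$ sites have $|X_i|>\Sigma\sqrt{2qL}$, and at most $NLD^{-q}$ sites have $|X_i^\perp|>\rho\Sigma\sqrt{2qL}$. Both $\max_i|X_i|$ and $\max_i|X_i^\perp|$ are $O(\Sigma\sqrt L)$.
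\item[(b)] If $q'<d-1$, every class $I_y$ contains at least $ND^{-q'}$ sites with $-g_iX_i>\Sigma\sqrt{2qL}$.
\item[(c)] $|u|\le\Sigma L^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We condition on all the $y_i$, $s_i^0$ and $a_\nu$. W.h.p.\ they satisfy
\[
|I_y|\ge2^{-r-1}N,\qquad\frac1P\sum_\nu w_\nu^2=W_\ell+O(1/D),\qquad\max_\nu|w_\nu|\le P^{1/4},
\]
because $P\ge D^3$ and $\E w^8<\infty$. The expectations below are over the $z_j$ and $c'_\nu$, whose laws are not affected by the conditioning.

Given $z_i$, the ratio $X_i/\Sigma$ is a sum of independent terms $\delta_\alpha V_\alpha$, one for each pair $(j,k)$ and one for each $\nu$. The $V_\alpha$ are symmetric and bounded, and the coefficients satisfy $\sum_\alpha\delta_\alpha^2\le C$ and $\max_\alpha|\delta_\alpha|\le CD^{-3/4}$. The total variance is $1+O(1/D)$ by \eqref{eq:SN}. For small $\delta$,
\begin{equation}
\ln\E e^{\delta V_\alpha}=\tfrac12\delta^2\,\E V_\alpha^2+O(\delta^4).
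\label{eq:cum}
\end{equation}
Consequently
\begin{equation}
\E e^{\beta X_i/\Sigma}=(1+o(1))\,e^{\beta^2/2}\qquad\text{for }\beta=O(\sqrt L).
\label{eq:mgf}
\end{equation}
The expansion \eqref{eq:cum} also holds for the symmetric sub-Gaussian variable $\psi(Z)$. So \eqref{eq:mgf} holds for $X_i^\perp/(\rho\Sigma)$ as well.

(a) By \eqref{eq:mgf} with $\beta=\pm\sqrt{2qL}$, each of the two events has probability at most $3D^{-q}$ at a given site. Markov's inequality bounds the number of such sites. The choice $q=A+1$ bounds the maxima.

(b) Choose $\bar q\in(q,q')$ and $\varepsilon\in(0,1)$ with $(1-\varepsilon)^2\bar q>q$ and $(1+2\varepsilon)\bar q<q'$. Set $\beta=\sqrt{2\bar qL}$, $U_i=-g(y)X_i/\Sigma$ and
\[
Q=\frac1{|I_y|}\sum_{i\in I_y}e^{\beta U_i}.
\]
We first bound the second moment of $Q$. Let $i\ne j$. Remove from the first sum in \eqref{eq:X} the term of $X_i$ indexed by $j$ and the term of $X_j$ indexed by $i$. This changes $\beta(U_i+U_j)$ by $O(\beta/(N\Sigma))=O(\sqrt{LD/N})=o(1)$.

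Given $z_i$ and $z_j$, what remains of $U_i+U_j$ is again a sum of independent symmetric terms of the same kind. Put $\tau=z_i\cdot z_j/D'$. We have
\[
|z_i+z_j|^2=2D'(1+\tau),\qquad \E_c[\xi'_c(x_i)+\xi'_c(x_j)]^2=2\kappa_2+2K(\tau).
\]
By \eqref{eq:K}, the conditional variance of this sum is at most $2(1+|\tau|)+O(1/D)$. Hence, by \eqref{eq:cum},
\[
\E e^{\beta(U_i+U_j)}\le(1+o(1))\,e^{\beta^2}\,\E e^{\beta^2|\tau|}=(1+o(1))\,e^{\beta^2},
\]
since $\tau$ is sub-Gaussian with variance $1/D'$ and $\beta^2=O(L)$. The diagonal terms contribute to $\E Q^2$ at most $Ce^{2\beta^2}/N=Ce^{\beta^2}D^{2\bar q}/N$, which is $o(e^{\beta^2})$ because $2\bar q<2d-2$. By \eqref{eq:mgf} and Chebyshev's inequality, $Q=(1+o(1))e^{\beta^2/2}$ w.h.p.

Next we locate the sites that dominate $Q$. For either choice of sign, \eqref{eq:mgf} gives
\[
\E\big[e^{\beta U_i}\mathbf 1_{\pm(U_i-\beta)>\varepsilon\beta}\big]\le e^{\mp\varepsilon(1\pm\varepsilon)\beta^2}\,\E e^{(1\pm\varepsilon)\beta U_i}=(1+o(1))\,e^{(1-\varepsilon^2)\beta^2/2}.
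\]
So w.h.p.\ the sites with $|U_i-\beta|\le\varepsilon\beta$ contribute at least $\frac12e^{\beta^2/2}$ to $Q$. Their number is then at least
\[
\tfrac12|I_y|\,e^{\beta^2/2-(1+\varepsilon)\beta^2}=\tfrac12|I_y|\,D^{-(1+2\varepsilon)\bar q}\ge ND^{-q'},
\]
and each of them has $U_i\ge(1-\varepsilon)\beta>\sqrt{2qL}$.

(c) The vector $u$ is a sum of independent centered vectors, and $\E|u|^2\le C\Sigma^2$. Markov's inequality gives the claim.
\end{proof}

Lemmas~\ref{lem:field} and~\ref{lem:tail} apply in particular with $m=1$, that is, to $\bg$ itself. Thus w.h.p.
\begin{equation}
h_i(\bg)=\Lambda(y_i)+O(D^{-d})\qquad\text{for all }i.
\label{eq:hg}
\end{equation}

\section{Retrieval of one composite state}

\subsection{Proof of Theorem~\ref{thm:class}}

We apply the lemmas with $\bar d$ in place of $d$. The hypotheses give $\Sigma\sqrt L=o(D^{-\bar d})$. By Lemmas~\ref{lem:field} and~\ref{lem:tail}(a), w.h.p.\ $h_i(s^0)=m\Lambda(y_i)+o(D^{-\bar d})$ for all $i$. By \eqref{eq:Lambda}, $\Lambda(y)$ has sign $\tilde g(y)$ and modulus at least $C^{-1}D^{-\bar d}$. Hence $s^1_i=\tilde g(y_i)$. The statement about fixed points is the case $m=1$, since w.h.p.\ no class $I_y$ is empty. \qed

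\subsection{Proof of Theorem~\ref{thm:main}(i)}

We construct an invariant ball around $\bg$ and an energy barrier on its boundary, as Refs.~\cite{komlos,newman} do for the patterns of the SHM. Since $g$ is self-predicting, \eqref{eq:Lambda} and Lemma~\ref{lem:field} give, w.h.p.,
\begin{equation}
g_ih_i(s^0)\ge(1-o(1))S+g_iX_i\qquad\text{for all }i.
\label{eq:margin}
\end{equation}
By \eqref{eq:theta}, $\Sigma\sqrt{2qL}=S\sqrt{q\theta/(d-1)}$. As $\limsup\theta<1$, we can fix $\delta\in(0,1)$ and $\eta>0$ such that $q=d-1+2\delta$ satisfies $\Sigma\sqrt{2qL}\le(1-2\eta)S$ for large $D$. Define $b$ by $bN=\lceil ND^{1-d-\delta}\rceil$. Then $bN\ge D$, $b\le D^{1-d}$ and $LD^{-q}=o(b)$.

By \eqref{eq:margin} and Lemma~\ref{lem:tail}(a), all but $o(bN)$ sites have $g_ih_i(s^0)\ge\eta S$. In particular $\dist(s^1,\bg)\le b$.

Setting $m=1$ does not increase $\theta$ and does not decrease $S$. So all but $o(bN)$ sites also have $g_ih_i(\bg)\ge\eta S$. The others have $g_ih_i(\bg)\ge-CS$ by \eqref{eq:hg}. Therefore
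\begin{equation}
\frac1N\sum_{i\in B}g_ih_i(\bg)\ge(\eta-o(1))\,bS\qquad\text{for every set $B$ of $bN$ sites.}
\label{eq:restoring}
\end{equation}
On the other hand, let $v,v'\in\{0,\pm2\}^N$ have at most $bN$ non-zero entries each. Lemma~\ref{lem:geo}(a,b) gives
\begin{equation}
|\langle v',h(v)\rangle|\le C\Big(\frac{b^2L}{D}+b^2D^{-5/4}+\frac bN\Big)\le\frac{Cb^2L}{D}=o(bS).
\label{eq:feedback}
\end{equation}

Let $s=\bg+v$ satisfy $\dist(s,\bg)\le b$. By \eqref{eq:restoring} and \eqref{eq:feedback}, $\sum_{i\in B}g_ih_i(s)>0$ for every set $B$ of $bN$ sites. A site that is wrong after the update has $g_ih_i(s)\le0$, so there are fewer than $bN$ such sites. The ball of radius $b$ is thus invariant, and it contains $s^t$ for all $t\ge1$.

Finally, let $s=\bg+v$ differ from $\bg$ on a set $B$ of exactly $bN$ sites. Then
\[
\frac{\cH(s)-\cH(\bg)}{NP}=\frac2N\sum_{i\in B}g_ih_i(\bg)-\frac12\langle v,h(v)\rangle>0 .
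\]
A minimizer of $\cH$ over the ball therefore lies in its interior, and no single spin flip can lower its energy. \qed

\section{Loss of one composite state}

We now prove Theorem~\ref{thm:main}(ii). Put $q_*=(d-1)/\theta_*$, which lies in $(0,d-1)$. By \eqref{eq:theta},
\[
S=(1+o(1))\,\Sigma\sqrt{2q_*L}.
\]
Let $B=\{i:s_i^1\ne g_i\}$, $b=|B|/N$, $v=s^1-\bg$ and $p=\mu^z(v)$. We work on the intersection of finitely many of the high-probability events established above.

\subsection{The first step}

Choose $\rho'\in(\rho,1)$. Then choose $q<q'<q''$, all larger than $q_*$, such that $q'<d-1$ and $q''<q_*(\rho'/\rho)^2$.

Take $y\in\Omega$ with $|g^{=d}(y)|=\Delta$. On $I_y$ we have $g_ih_i(s^0)=(1+o(1))S+g_iX_i$. Since $q>q_*$, the sites of $I_y$ given by Lemma~\ref{lem:tail}(b) all belong to $B$. Conversely, by \eqref{eq:margin}, every $i\in B$ has $-g_iX_i\ge(1-o(1))S$. Lemma~\ref{lem:tail}(a) with exponent $q_*/2$ bounds the number of these sites. Altogether,
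\begin{equation}
D^{1-d}\le D^{-q'}\le b=o(1).
\label{eq:b}
\end{equation}

We next show that the errors are coherent. By Lemma~\ref{lem:tail}(a) with exponent $q''$, at most $NLD^{-q''}=o(bN)$ sites have $|X_i^\perp|>\rho'S$, and all sites have $|X_i^\perp|\le CS$. Summing \eqref{eq:split} over $B$, we obtain
\[
u\cdot p=\frac2N\sum_{i\in B}(-g_i)\,u\cdot z_i\ge2\,(1-\rho'-o(1))\,bS .
\]
Lemma~\ref{lem:tail}(c) gives $|u|\le CSL^{-1/4}$. Hence
\begin{equation}
|p|\ge C^{-1}bL^{1/4},\qquad\text{and so}\qquad b=o(|p|).
\label{eq:p}
\end{equation}
On the other hand $|p|=o(1)$, by Lemma~\ref{lem:geo}(c) and \eqref{eq:b}.

\subsection{The second step}

Write $h(s^1)=h(\bg)+h(v)$. We use \eqref{eq:hg} for the first term and Lemma~\ref{lem:geo}(a) for the second, noting that $|\mu^y(v)\cdot y_i|\le2rb$. With $\Gamma_y=D\Lambda(y)/\kappa_1^2$, we find
\begin{equation}
\frac{D}{\kappa_1^2}\,h_i(s^1)=\Gamma_{y_i}+p\cdot z_i+e_i,\qquad
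|e_i|\le C\Big(D^{1-d}+b+\frac DN\Big)=o(|p|),
\label{eq:second}
\end{equation}
where the last estimate follows from \eqref{eq:b} and \eqref{eq:p}. Since $s_i^2$ is the sign of this field,
\[
s_i^2\,(p\cdot z_i)\ge|\Gamma_{y_i}+p\cdot z_i|-|\Gamma_{y_i}|-2|e_i| .
\]
We sum this inequality class by class.
\begin{itemize}
\item If $y\notin\Omega$, we use $|\Gamma_y+p\cdot z_i|-|\Gamma_y|\ge\sign(\Gamma_y)\,p\cdot z_i$. By Lemma~\ref{lem:geo}(d), the class contributes at least $-o(|p|)$ to $p\cdot\mu^z(s^2)$.
\item If $y\in\Omega$, then $|\Gamma_y|=O(D^{1-d})=o(|p|)$. By Lemma~\ref{lem:geo}(d), the class contributes at least $(2^{-r}/\sqrt2-o(1))|p|$.
\end{itemize}
Dividing by $|p|$ gives
\begin{equation}
|\mu^z(s^2)|\ge\frac{\omega}{\sqrt2}-o(1).
\label{eq:muz}
\end{equation}

We also need $|\mu^y(s^2)|^2\ge W_1-o(1)$, which is trivial if $W_1=0$. Suppose that $W_1>0$. On a class with $g^{=1}(y)\ne0$, the number $\Gamma_y=g^{=1}(y)+o(1)$ is bounded away from zero and has the sign of $g(y)$. By Lemma~\ref{lem:geo}(c), $\frac1N\sum_i(p\cdot z_i)^2=o(1)$. So \eqref{eq:second} shows that $s_i^2=g_i$ on all but $o(N)$ sites of these classes. It follows that
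\[
\sum_{k\le r}\hat g_{\{k\}}\,\mu_k(s^2)=\frac1N\sum_ig^{=1}(y_i)\,s_i^2=W_1+o(1),
\]
and the Cauchy--Schwarz inequality gives the required bound. Together with \eqref{eq:muz},
\begin{equation}
|\mu(s^2)|^2\ge W_1+\frac{\omega^2}2-o(1).
\label{eq:mu2}
\end{equation}

\subsection{All later times}

We use the Lyapunov function of the parallel dynamics \cite{goles},
\[
\mathcal L_t=\langle s^{t+1},h(s^t)\rangle=\max_{s\in\{\pm1\}^N}\langle s,h(s^t)\rangle .
\]
Since $h$ is symmetric, $\mathcal L_{t+1}\ge\langle s^t,h(s^{t+1})\rangle=\mathcal L_t$. Also $\mathcal L_t\ge\langle s^t,h(s^t)\rangle$. For $t\ge2$, $\mathcal L_t$ is therefore at least as large as both $\langle s^t,h(s^t)\rangle$ and $\langle s^2,h(s^2)\rangle$.

By Lemma~\ref{lem:geo}(a) with $b=1$, any two configurations satisfy $\frac{D}{\kappa_1^2}\langle s,h(s')\rangle=\mu(s)\cdot\mu(s')+o(1)$. Uniformly in $t\ge2$, we thus have
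\[
\mu(s^{t+1})\cdot\mu(s^t)\ge\max\big\{|\mu(s^t)|^2,\,|\mu(s^2)|^2\big\}-o(1),
\]
and hence
\[
|\mu(s^{t+1})|^2\ge2\,\mu(s^{t+1})\cdot\mu(s^t)-|\mu(s^t)|^2\ge|\mu(s^2)|^2-o(1).
\]
The error does not accumulate in time, because the monotonicity of $\mathcal L_t$ is exact. With \eqref{eq:mu2}, this proves \eqref{eq:lost}.

Finally, Lemma~\ref{lem:geo}(c,d) gives $|\mu(s^t)|\le\sqrt{W_1}+2\sqrt{\dist(s^t,\bg)}+o(1)$. For all $t\ge2$ we conclude that
\[
\dist(s^t,\bg)\ge\frac14\Big(\sqrt{W_1+\omega^2/2}-\sqrt{W_1}\Big)^2-o(1).
\]
The remaining assertions of Theorem~\ref{thm:main}(ii) are contained in \eqref{eq:b} and Lemma~\ref{lem:geo}(d). \qed

\section{Comparison with the standard Hopfield model}
\label{app:shm}

Let $g$ have depth $d\ge3$, and let $N$ satisfy \eqref{eq:standing}. Consider the couplings $\frac1N\sum_kf_{ki}f_{kj}$ for $i\ne j$. The field of $\bg$ at site $i$ is then $\mu(\bg)\cdot x_i-g_iD/N$.

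Take $y\in\Omega$. Since $g^{=1}(y)=0$, w.h.p.\ $\mu^y(\bg)\cdot y=O(\sqrt{L/N})$. Given the $y_i$, the $D'$ components of $\mu^z(\bg)$ are independent averages of $N$ uniform signs, so w.h.p.\ $|\mu^z(\bg)|^2=(1+o(1))D/N$. On $I_y$ the field therefore equals $\mu^z(\bg)\cdot z_i+o(|\mu^z(\bg)|)$.

By Lemma~\ref{lem:geo}(d), its average over $I_y$ is $o(|\mu^z(\bg)|)$, while the average of its modulus is at least $C^{-1}|\mu^z(\bg)|$. It thus takes both signs on a class where $\bg$ is constant, and w.h.p.\ $\bg$ is not a fixed point.

\end{document}
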